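# Minimax Estimation of Interaction Matrices in Exponential Family Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside the Gaussian case, the graph of a pairwise Markov random field is encoded by its interaction matrix rather than by its precision matrix. We establish minimax rates for this matrix under the spectral norm, for models with bounded variables and unknown node distributions, at every temperature. For bandable interactions the squared risk is of order $n^{-2\alpha/(2\alpha+1)}+(\log p)/n$, the rate that Hu and Negahban found for precision matrices. On an arbitrary known graph of maximum degree $\Delta$, a polynomial-time estimator attains the rate $(\Delta+\log p)/n$ once $n\gtrsim\Delta\log^2p$. In particular, an unstructured Ising model of bounded width can be learned in spectral norm from nearly linearly many samples, where earlier bounds require quadratically many. Up to a negligible remainder, the whole error matrix of this estimator is subgaussian at scale $n^{-1/2}$. The main idea is a randomization that makes the error of a nonlinear iteration symmetric about zero.

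## 1 Introduction

Consider the pairwise exponential family

$$P(dx)\ \propto\ \exp\Big(\tfrac12x^\top\Theta x\Big)\prod_{j=1}^p\mu_j(dx_j),\tag{1}$$

where $\Theta$ is symmetric with zero diagonal and each $\mu_j$ is a probability measure on $[-1,1]$. It contains Ising models with external fields, truncated Gaussian and Poisson models, and models that mix discrete and continuous variables. The nonzero entries of $\Theta$ are the edges of the Markov graph. The spectral norm is a natural loss, since it controls every quadratic form of $\Theta$ and the eigenvalue conditions that certify fast mixing [1].

**Past work:** Cai, Zhang and Zhou [4] determined the spectral-norm rate for bandable covariance matrices. Hu and Negahban [10] obtained the same rate for bandable precision matrices by inverting local blocks of the sample covariance, and Liu and Ren [14] treated bandable Cholesky factors. Hu and Negahban note that the precision matrix loses its graphical meaning for non-Gaussian data, and they ask for methods that apply to exponential families.

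The literature on model (1) addresses other losses. These include graph recovery and entrywise or columnwise error [3, 11, 17, 21], inference on single edges [23], Frobenius error [5, 6], and total variation [6, 7]. Even an optimal entrywise or columnwise bound gives only $\Delta^2/n$ for the squared spectral error. On the complete graph, the Frobenius bounds of [5, 6] need $\tilde O(p^2/\varepsilon^2)$ samples for error $\varepsilon$. We know of no sharper spectral bound for these classes.

There are two obstacles. First, the estimating equations are nonlinear. Their solutions have a bias that matters in high dimension [13, 18], and small biases in different columns can align. Second, at low temperature the data do not concentrate. For $\alpha<1$ the bandable class contains Dyson's ferromagnet [9], whose covariance has unbounded norm, so the subgaussian assumption of [10] fails.

**Our contributions:** We show that neither obstacle changes the rate.

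**Theorem (Informal).** *In model (1), with the $\mu_j$ unknown,*

$$\inf_{\hat\Theta}\sup\mathbb E\|\hat\Theta-\Theta\|^2\asymp\begin{cases}(\Delta+\log p)/n&\text{on a known graph of degree }\Delta,\text{ if }n\gtrsim\Delta\log^2p,\\ n^{-\frac{2\alpha}{2\alpha+1}}+(\log p)/n&\text{for bandable }\Theta.\end{cases}$$

For the complete graph, $O(p/\varepsilon^2+p\log^2p)$ samples therefore suffice for spectral error $\varepsilon$, and order $p/\varepsilon^2$ are necessary.

We build on several known ideas. Pairing observations to remove base measures is from [12, 23]. Our estimating function is a form of interaction screening [21], and our preconditioners are local inverses as in [10]. Conditioning to reach a high-temperature model is due to [5]; we carry it out with Kadison–Singer paving [15]. We also use iterate averaging [16], a form of randomized response [22], the concentration argument of [8] for contracting Markov chains, Wiener's lemma, and Maurey's sampling argument. The new ingredients are the symmetric iteration, the smoothing inequality of Lemma 5, and the linearization in Lemmas 6 and 7.

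Section 2 defines the models and estimators. Section 3 proves the upper and lower bounds. Auxiliary lemmas are proved in Appendix A.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|B\|_1$ for the largest absolute column sum, and $B_j$ for the $j$th column. Vectors and matrices indexed by a subset are padded with zeros. A random vector or matrix $Z$ is *$\sigma^2$-subgaussian* if $\mathbb Ee^{\langle F,Z\rangle}\le e^{\sigma^2\|F\|_F^2}$ for all $F$. Positive constants $c,C$ depend only on the class parameters $M$ and $\alpha$. We assume $p\ge2$ and put $N=np$.

## 2 Background and problem set-up

We observe $2n$ independent draws from (1). The $\mu_j$ are unknown and have variance at least $1/M$, where $M\ge1$.

In the first problem, $\Theta$ is supported on a known graph $G$ with neighborhoods $\mathcal N_j$, maximum degree $\Delta$ and no isolated vertices. We assume one of two conditions.

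- **(C1) Bounded width:** $\|\Theta\|_1\le M$.
- **(C2) Subgaussian data:** $\|\Theta\|\le M$, $\max_j|\mathbb E\,\Theta_j\cdot x|\le M$, and $x-\mathbb Ex$ is $M$-subgaussian.

Condition (C1) is the usual one in structure learning, and it allows any fixed temperature. Condition (C2) parallels the assumptions of [10] and allows width of order $\sqrt\Delta$.

In the second problem, $\Theta$ lies in the bandable class

$$\mathcal F_\alpha=\Big\{\Theta=\Theta^\top:\ \operatorname{diag}\Theta=0,\ \ \max_j\sum_{i:|i-j|\ge q}|\Theta_{ij}|\le Mq^{-\alpha}\text{ for all }q\ge1\Big\},\qquad\alpha>0.$$

Group the observations into $n$ pairs $(x,x')$, and set

$$y=(x-x')/2,\qquad J=2\Theta.$$

Exchanging $x_j$ and $x_j'$ preserves $\mu_j\otimes\mu_j$. Hence, given $x+x'$ and $|y_1|,\dots,|y_p|$,

$$\text{the signs of }y\text{ have law proportional to }\exp(\tfrac12y^\top Jy).\tag{2}$$

The same holds given the absolute values alone. A zero coordinate is assigned an independent fair sign. Put $\Sigma=\mathbb Eyy^\top=\operatorname{Cov}(x)/2$.

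### 2.1 Estimation procedure on a known graph

The procedure uses small constants $\delta,\gamma>0$ and $L=\lceil C\log N\rceil$. They are fixed in the proof.

**Pilot.** From the first half of the pairs, compute the empirical second moment matrix $H_j$ of $y_{\mathcal N_j}$. Output zero if some $H_j$ is singular. Under (C1), set $A=0$. Under (C2), let $\hat a_j$ minimize the empirical mean of $\log(1+e^{-2y_j\,a\cdot y})$ on this half, over $a\in\mathbb R^{\mathcal N_j}$ with $\|a\|\le2M$. Then let $A$ minimize $\max_j\|A_j-\hat a_j\|$ among matrices supported on $G$ with $\|A\|\le2M$.

**Masks.** Split the other pairs into batches $I_1,\dots,I_{2L}$ of size $m=\lfloor n/(4L)\rfloor$. For each pair $t$, draw a set $T_t$ containing each vertex independently with probability $\delta$. Put

$$w_{tj}=\mathbf 1\{j\in T_t\}\,\big(y_{ti}\mathbf 1\{i\notin T_t\}\big)_{i\in\mathcal N_j}.$$

**Randomized responses.** For $|s|\le1/2$, let $Q(\cdot,s)$ be the quantile function of the density

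$$\tfrac12(1+s\operatorname{sgn}v),\qquad v\in[-1,1].\tag{3}$$

Thus $Q(r,s)=-1+2r/(1-s)$ for $r\le(1-s)/2$, and $Q(r,s)=1-2(1-r)/(1+s)$ otherwise. We have $0\le\partial_sQ\le2$ and $0\le\partial_rQ\le4$, and the mean of (3) is $s/2$.

Let $\Lambda=2M+1$ and $\kappa=e^{-\Lambda-1}/2$. Let $\chi$ be the odd function with $\chi'(u)=\min\{1,(\Lambda+1-|u|)_+\}$, so that $\chi(u)=u$ for $|u|\le\Lambda$. For a candidate column $b\in\mathbb R^{\mathcal N_j}$, put $a=A_j\cdot y_t$ and $u=(b-A_j)\cdot y_t$, and define

$$s_{tj}=\kappa\,\frac{y_{tj}\,e^{-y_{tj}\chi(u)}}{1+e^{2y_{tj}a}},\qquad\rho_{tj}=\chi(u)-u,\qquad\zeta_{tj}(b)=Q(U_{tj},s_{tj})+\rho_{tj}+g_{tj}.$$

The $U_{tj}$ are uniform on $[0,1]$ and the $g_{tj}$ are standard normal, all independent.

**Iteration.** Starting from $B^0=A$, compute

$$B_j^l=B_j^{l-1}+\frac\gamma mH_j^{-1}\sum_{t\in I_l}w_{tj}\,\zeta_{tj}(B_j^{l-1}),\qquad l=1,\dots,2L.\tag{4}$$

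With $\bar B=L^{-1}\sum_{l>L}B^l$, output $\hat\Theta=(\bar B+\bar B^\top)/4$.

### 2.2 Estimation procedure for bandable interactions

Here the distant interactions cannot simply be omitted, because we have no spectral control of the resulting bias. We use a minimum distance estimator that retains them.

Let $k=\lceil n^{1/(2\alpha+1)}\rceil$, $\ell=k+\log p$ and $\tau=\sqrt{\ell/n}$. Divide $[p]$ into consecutive *windows* of length $k$, the last possibly shorter. A vector $a$ is *admissible* for a window $W$ if

$$\sum_{i:\,a_i\ne0}\log\big(e+\operatorname{dist}(i,W)/k\big)\le C_1\ell.$$

Write $z_i=(x_i,x_i')$. Let $\mathsf T_\nu(z)=\prod_i\mathsf T_{\nu_{i1}}(x_i)\mathsf T_{\nu_{i2}}(x_i')$ be the products of Chebyshev polynomials. For $f=\sum_\nu c_\nu\mathsf T_\nu$, define

$$|\nu|_j=\sum_i(\nu_{i1}+\nu_{i2})\log(e+|i-j|),\qquad\|f\|_{(j)}=\sum_\nu|c_\nu|(1+|\nu|_j)^4.$$

Let $\mathbb E_n$ be the average over the pairs, and let $\|f\|_n^2=\mathbb E_nf^2$. Put $\Psi_j(B)=y_je^{-y_jB_j\cdot y}$. Choose any $\hat J\in2\mathcal F_\alpha$ such that

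$$\Big|\mathbb E_n\sum_{j\in W}v_j\,\phi_j\,\Psi_j(\hat J)\,(a\cdot y-a_jy_j)\Big|\le C_2\,\tau\,\|a\cdot y\|_n\tag{5}$$

for all windows $W$, unit vectors $v\in\mathbb R^W$, admissible $a$, and functions $\phi_j$ of $z_{-j}$ with $\|\phi_j\|_{(j)}\le1$. Take $\hat J=0$ if there is none. Output $\hat\Theta=\hat J/2$.

### 2.3 Complexity details

The first estimator uses $O(np\Delta^2)$ arithmetic operations. Under (C2) it also solves the convex programs that define the pilot. We do not claim that the second estimator is computable in polynomial time.

## 3 Rate optimality under the spectral norm

We begin with three general lemmas.

**Lemma 1.** *(a) Let $\sigma$ follow an Ising model with arbitrary external field and interaction matrix of norm at most $1/4$. Let $\sigma^i$ be $\sigma$ with spin $i$ flipped. If $\sum_i(f(\sigma^i)-f(\sigma))^2\le v$ everywhere, then $f-\mathbb Ef$ is $Cv$-subgaussian.*

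*(b) Let $x$ follow (1) with $\|\Theta\|\le1/8$ and arbitrary $\mu_j$. If changing $x_i$ changes $f$ by at most $c_i$, then $f-\mathbb Ef$ is $C\sum_ic_i^2$-subgaussian.*

*In both parts $C$ is an absolute constant.*

**Lemma 2.** *Under (C1) or (C2), $\Sigma\succeq cI$. Moreover, suppose $a_j=d_j=0$, with $a=0$ under (C1) and $\|a\|\le2M$ under (C2). Then*

$$\mathbb E\big[y_j^2e^{-2|a\cdot y|}(d\cdot y)^2\big]\ge c\,d^\top\Sigma d.$$

**Lemma 3.** *Let $Z$ be a $\sigma^2$-subgaussian matrix supported on $G$. Let $\Gamma$ have independent standard normal entries at the ordered pairs that are edges of $G$, and zeros elsewhere. Then $\mathbb E\|Z\|_*\le C\sigma\,\mathbb E\|\Gamma\|_*$ for every norm $\|\cdot\|_*$, and*

$$\mathbb P\{\|Z\|^2>C\sigma^2(\Delta+\log p+u)\}\le2e^{-u},\qquad u\ge0.$$

Lemma 3 is Talagrand's comparison theorem, in expectation and tail form [20, Section 8.6], combined with the bound $\mathbb E\|\Gamma\|\le C\sqrt{\Delta+\log p}$ of [2].

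### 3.1 Upper bound on a known graph

**Theorem 1.** *Assume (C1) or (C2), and $n\ge C\Delta\log^2N$. The estimator of Section 2.1 satisfies*

$$\hat\Theta-\Theta=Z+R,$$

*where $Z$ is supported on $G$ and is $C/n$-subgaussian, and $\mathbb P\{\|R\|_F>N^{-10}\}\le N^{-10}$. In particular,*

$$\mathbb P\Big\{\|\hat\Theta-\Theta\|^2>C\,\frac{\Delta+\log p+u}n\Big\}\le2e^{-u}+N^{-10}.$$

*If $\hat\Theta$ is reset to zero whenever $\|\hat\Theta\|>2M$, then $\mathbb E\|\hat\Theta-\Theta\|^2\le C(\Delta+\log p)/n$.*

Since $\Delta<p$, the sample size condition holds whenever $n\ge C'\Delta\log^2p$. By Lemma 3, the expected size of $Z$ in every norm is at most a constant times that of independent $N(0,1/n)$ noise on the edges.

The proof compares (4) with the same iteration started at the truth. That iteration has a symmetric law for as long as its prediction errors stay below one. Symmetry identifies its mean, and concentration around the mean keeps the prediction errors small in the next round.

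#### 3.1.1 Proof of Theorem 1

The paving theorem [15] states that for a symmetric zero-diagonal matrix $J$ and $0<\epsilon<1$, there is a partition of $[p]$ into $O(\epsilon^{-4})$ sets $P$ with $\|J_{PP}\|\le\epsilon\|J\|$. Hence there is a partition into at most $C$ sets with $\|J_{PP}\|\le1/4$. It is used only in the analysis. Fix one of its sets $P$.

Let $\mathcal G$ be generated by the first half of the data, the masks, all $|y_{ti}|$, and all $y_{ti}$ with $i\notin P\cap T_t$. Write $\mathbb E'$ and $\mathbb P'$ for conditioning on $\mathcal G$. Every $w_{tj}$ is $\mathcal G$-measurable. By (2), the remaining signs are conditionally independent across $t$, and they follow Ising models covered by Lemma 1(a).

For a $p\times P$ matrix $D$ supported on $G$, put $|D|^2=\sum_{j\in P}D_j^\top H_jD_j$. The columns of (4) evolve separately. So step $l$ defines a random map $\mathcal T_l$ that takes the error $(B^{l-1}-J)_{\cdot P}$ to $(B^l-J)_{\cdot P}$. Given $\mathcal G$, these maps are independent.

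**Lemma 4.** *For suitable $\delta$ and $\gamma$, there are a constant $\varrho<1$ and an event $\mathcal E\in\mathcal G$, of probability at least $1-N^{-40}$, on which the following hold.*

1. *For all $j\in P$ and all $l$, $H_j\succeq cI$ and $m^{-1}\sum_{t\in I_l}w_{tj}w_{tj}^\top\preceq CH_j$.*
2. *Let $\mathcal V$ be the event that $|(J_j-A_j)\cdot y_t|>2M$ for some $j$ and some $t$ in a batch. Then $\mathbb P'(\mathcal V)\le N^{-100}$.*
3. *For all $D,D'$ and $l$, $\mathbb E'|\mathcal T_lD-\mathcal T_lD'|^2\le\varrho^2|D-D'|^2$.*

**Lemma 5.** *On $\mathcal E$, if $\|D\|\le1$ and $F$ is 1-Lipschitz for $|\cdot|$, then $F(\mathcal T_lD)-\mathbb E'F(\mathcal T_lD)$ is conditionally $C/m$-subgaussian.*

We now work on $\mathcal E$, where $c\|D\|_F\le|D|\le\sqrt p\,\|D\|_F$. Let $\Pi$ be the projection, in the norm $|\cdot|$, onto the convex set $\{\|D\|\le1\}$. Define

$$D^l=\mathcal T_lD^{l-1},\qquad\tilde D^l=\mathcal T_l\Pi\tilde D^{l-1},\qquad D^0=\tilde D^0=0.$$

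By Lemma 4(1), the linear map from $(\zeta_{tj})$ to the increment in (4) has norm at most $C/\sqrt m$ from $\ell_2$ to $|\cdot|$. Since $\mathbb E'\zeta_{tj}(J_j)^2\le Cp$, we get $\mathbb E'|\mathcal T_l0|^2\le Cp^2$. Lemma 4(3) then gives the crude bound

$$\mathbb E'|D^l|^2+\mathbb E'|\tilde D^l|^2\le Cp^2.\tag{6}$$

*Step 1: concentration.* Fix matrices $F_1,\dots,F_{2L}$. By Lemma 4(3), and because $\Pi$ is nonexpansive, the function

$$D\mapsto\mathbb E'\Big[\sum_{r\ge l}\langle F_r,\tilde D^r\rangle\,\Big|\,\tilde D^l=D\Big]$$

is Lipschitz with constant $\lambda_l=C\sum_{r\ge l}\varrho^{r-l}\|F_r\|_F$. By Lemma 5, the $l$th Doob martingale increment of $\sum_r\langle F_r,\tilde D^r\rangle$ is $C\lambda_l^2/m$-subgaussian given the past. Young's inequality gives $\sum_l\lambda_l^2\le C\sum_l\|F_l\|_F^2$. Therefore

$$(\tilde D^l-\mathbb E'\tilde D^l)_{l\le2L}\ \text{ is jointly }C/m\text{-subgaussian given }\mathcal G.\tag{7}$$

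*Step 2: symmetry.* Fix $j\in P$. Let $\mathcal S_{jl}$ be the event that $|(J_j-A_j)\cdot y_t|\le2M$ for all $t$ in the batches, and that $|D_j^r\cdot y_t|\le1$ for all $r<l$ and $t\in I_{r+1}$. We claim that

$$\mathbb E'[D_j^l\mathbf 1_{\mathcal S_{jl}}]=0.\tag{8}$$

Condition further on all $y_{ti}$ with $i\ne j$. The signs of the $y_{tj}$ with $j\in T_t$ remain independent. For such a $t\in I_{r+1}$, write

$$\beta=|y_{tj}|,\qquad\eta=J_j\cdot y_t,\qquad a=A_j\cdot y_t,\qquad\xi=D_j^r\cdot y_t.$$

By (2), $y_{tj}=\pm\beta$ with probabilities $e^{\pm\beta\eta}/(2\cosh\beta\eta)$. If $|\eta-a|\le2M$ and $|\xi|\le1$, then $|u|\le\Lambda$. In that case $\rho_{tj}=0$, and the mean of $s_{tj}$ given the past is

$$\bar s(\xi)=-\frac{\kappa\beta\sinh(\beta\xi)}{2\cosh(\beta a)\cosh(\beta\eta)},$$

which is odd in $\xi$. The density (3) is affine in $s$, so $Q(U_{tj},s_{tj})$ has exactly the density (3) with parameter $\bar s(\xi)$.

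Thus replacing $D_j^r$ by $-D_j^r$ reflects the joint law of the responses in the next batch, and hence the law of $D_j^{r+1}$. The constraints defining $\mathcal S_{jl}$ are invariant under this reflection, and $D_j^0=0$. So the law of $D_j^l$ restricted to $\mathcal S_{jl}$ is symmetric, which proves (8).

*Step 3: induction on the mean.* Let $\mathcal B_l$ be the union of $\mathcal V$ and the following events, over $r<l$:

- $\|\tilde D^r\|>1$;
- $|\tilde D_j^r\cdot y_t|>1$ for some $j\in P$ and $t\in I_{r+1}$.

Outside $\mathcal B_l$, the two chains agree through time $l$, and every $\mathcal S_{jl}$ holds.

Suppose that $|\mathbb E'\tilde D^r|\le N^{-40}$ for all $r<l$. Given $\mathcal G$, batch $r+1$ is independent of $\tilde D^r$, and $\|(y_t)_{\mathcal N_j}\|^2\le\Delta$. The sample size condition makes $m/(\Delta\log N)$ as large as we wish. So (7) and Lemma 3 give

$$\mathbb P'(\mathcal B_l)\le N^{-100}+4Le^{-cm}+2Ne^{-cm/\Delta}\le2N^{-100}.$$

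By (8),

$$\mathbb E'\tilde D_j^l=\mathbb E'\big[(\tilde D_j^l-D_j^l\mathbf 1_{\mathcal S_{jl}})\mathbf 1_{\mathcal B_l}\big].$$

Cauchy–Schwarz and (6) give $|\mathbb E'\tilde D^l|\le CpN^{-50}\le N^{-40}$. The bounds on the mean and on $\mathbb P'(\mathcal B_l)$ therefore hold for all $l\le2L$.

*Step 4: the actual iteration.* We have $|(A-J)_{\cdot P}|^2\le Cp^2$. If the constant in $L$ is large enough, Lemma 4(3) gives

$$\mathbb E'|(B^l-J)_{\cdot P}-D^l|^2\le C\varrho^{2l}p^2\le N^{-80},\qquad l>L.$$

Set $Z_P=L^{-1}\sum_{l>L}(\tilde D^l-\mathbb E'\tilde D^l)$ on $\mathcal E$, and $Z_P=0$ elsewhere. By (7), $Z_P$ is $C/(mL)$-subgaussian, and $mL\asymp n$. By Step 3 and Markov's inequality,

$$\|(\bar B-J)_{\cdot P}-Z_P\|_F\le CN^{-20}$$

outside an event of probability $CN^{-20}$.

There are at most $C$ sets $P$, so $\sum_PZ_P$ is $C/n$-subgaussian by Hölder's inequality. Symmetrizing gives the stated decomposition, and Lemma 3 gives the tail bound. The reset never increases the spectral error and caps it at $3M$, so the risk bound follows by integration. ∎

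### 3.2 Upper bound for bandable interactions

**Theorem 2.** *For every $\alpha>0$, suitable constants $C_1,C_2$, and all $n$ and $p$, the estimator of Section 2.2 satisfies*

$$\sup_{\Theta\in\mathcal F_\alpha,\ (\mu_j)}\mathbb E\|\hat\Theta-\Theta\|^2\le Cn^{-\frac{2\alpha}{2\alpha+1}}+C\,\frac{\log p}n.$$

The proof shows that one of the multipliers tested in (5) makes the estimating equation exactly linear. Let $\mathbb E_j$ denote expectation given $z_{-j}$.

**Lemma 6.** *For every $B\in2\mathcal F_\alpha$ we have $\|\Psi_j(B)\|_{(j)}\le C$. Moreover, there is a positive function $\phi_j$ of $z_{-j}$ with $\|\phi_j\|_{(j)}\le C$ and*

$$\mathbb E_j[\phi_j\Psi_j(B)]=-(B_j-J_j)\cdot y.$$

**Lemma 7.** *If $\tau\le c$, the following holds with probability at least $1-e^{-\ell}$. For all windows $W$, unit vectors $v\in\mathbb R^W$, admissible $a$, and functions $f_j$ with $\|f_j\|_{(j)}\le1$,*

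$$\|a\cdot y\|_n\ge c\|a\|,\qquad\Big|\mathbb E_n\sum_{j\in W}v_j(f_j-\mathbb E_jf_j)(a\cdot y-a_jy_j)\Big|\le C\tau\|a\cdot y\|_n.$$

#### 3.2.1 Proof of Theorem 2

The loss is bounded and $e^{-\ell}\le C/n$. We may therefore assume $\tau\le c$ and work on the event of Lemma 7. Lemma 6 gives $\mathbb E_j\Psi_j(J)=0$, and the norms $\|\cdot\|_{(j)}$ are submultiplicative (Appendix A.5). So $J$ satisfies (5) when $C_2$ is large, and hence so does $\hat J$.

Put $D=\hat J-J$ and $\xi_j=D_j\cdot y$. Take the multipliers $\phi_j$ of Lemma 6 for $B=\hat J$. Compare (5) with Lemma 7 for $f_j=\phi_j\Psi_j(\hat J)$, after rescaling by a constant. For every unit $v\in\mathbb R^W$ and admissible $a$, this gives

$$\mathbb E_n\big[(Dv\cdot y)(a\cdot y)\big]\le C\tau\|a\cdot y\|_n+\sum_{j\in W}|v_ja_j|\,\|\xi_j\|_n.\tag{9}$$

We approximate $Dv$ by a random admissible vector $a$. Keep the coordinates at distance less than $k$ from $W$. Let $l_0=\lceil\alpha^{-1}\log_2k\rceil$. Divide the other coordinates into shells $l=0,\dots,l_0$ by their distance from $W$. Shell $l<l_0$ covers distances in $[2^lk,2^{l+1}k)$, and the last shell covers the rest.

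On shell $l$, the vector $Dv$ has $\ell_1$ norm $b_l\le C\sqrt k\,(2^lk)^{-\alpha}$. Replace it there by the average of $s_l=\lceil k2^{-l\alpha}\rceil$ independent vectors, each equal to $b_l\operatorname{sgn}((Dv)_i)e_i$ with probability $|(Dv)_i|/b_l$. Shells with $b_l=0$ stay zero.

Since $s_{l_0}=1$ and $\sum_{l<l_0}s_l(l+1)\le Ck$, the vector $a$ is always admissible when $C_1$ is large. Write $\mathbb E_a$ for the mean over this sampling. Then

$$\mathbb E_aa=Dv,\qquad\mathbb E_a\|(a-Dv)\cdot y\|_n^2\le\sum_lb_l^2/s_l\le Ck^{-2\alpha}\le C\tau^2.\tag{10}$$

First take $v=e_j$. Then $a_j=0$, and averaging (9) gives $\|\xi_j\|_n^2\le C\tau(\|\xi_j\|_n+\tau)$. Hence $\|\xi_j\|_n\le C\tau$ for every $j$.

For general $v$, the last term of (9) is now at most $C\tau\|a\|\le C\tau\|a\cdot y\|_n$. Averaging again gives $\|Dv\cdot y\|_n\le C\tau$. By Jensen's inequality, Lemma 7 and (10),

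$$\|Dv\|\le\mathbb E_a\|a\|\le C\,\mathbb E_a\|a\cdot y\|_n\le C\tau.$$

Finally, let $D^\circ$ retain the entries of $D$ with $|i-j|<k$. Then $\|D-D^\circ\|\le\|D-D^\circ\|_1\le C\tau$. For any $v\in\mathbb R^p$, at most three of the vectors $D^\circ v_W$ are nonzero at a given coordinate. Thus

$$\|D^\circ v\|^2\le3\sum_W\|D^\circ v_W\|^2\le C\tau^2\|v\|^2,$$

and so $\|D\|\le C\tau$. ∎

### 3.3 Lower bound under the spectral norm

**Theorem 3.** *Let $M$ exceed an absolute constant. The following lower bounds on $\inf_{\hat\Theta}\sup\mathbb E\|\hat\Theta-\Theta\|^2$ hold already for zero-field Ising models.*

1. *If $n\ge\Delta+\log p$, the risk under (C2) is at least $c(\Delta+\log p)/n$. The risk under (C1) is at least $c(\bar\Delta^2/\Delta+\log p)/n$, where $\bar\Delta$ is the average degree of $G$.*
2. *If $p\ge n^{1/(2\alpha+1)}$ and $\log p\le n$, the risk over $\mathcal F_\alpha$ is at least $cn^{-2\alpha/(2\alpha+1)}+c(\log p)/n$.*

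So Theorem 1 is sharp on every graph under (C2). Under (C1) it is sharp whenever $\bar\Delta\asymp\Delta$, which includes complete, regular and band graphs. Theorem 2 is sharp as well.

#### 3.3.1 Lower bound by Assouad's Lemma

Take a bipartite graph with sides $V_1,V_2$, in which each $i\in V_1$ has degree $d_i\le d$. For $\sigma\in\{\pm1\}^{V_1}$, give each edge at $i\in V_1$ the weight $b\sigma_i$, where $b=c/\sqrt{nd}$. In each application below, $\|\Theta\|\le1/4$. By Lemma 1(a), $x$ is then subgaussian with an absolute constant, so (C2) holds.

Flipping $\sigma_i$ amounts to flipping $x_i$. The Kullback–Leibler divergence between neighboring models is therefore

$$2\,\mathbb E[(\Theta_i\cdot x)\tanh(\Theta_i\cdot x)]\le Cb^2d\le1/(4n).$$

Coordinate $i\in V_1$ of $\Theta\mathbf 1_{V_2}$ equals $b\sigma_id_i$. Assouad's Lemma applied to these coordinates gives

$$\max_\sigma\mathbb E\|\hat\Theta-\Theta\|^2\ge\frac{c}{nd\,|V_2|}\sum_{i\in V_1}d_i^2.$$

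We make three choices.

- Take a largest star of $G$, with $V_2$ its center and $d=1$. Then $\|\Theta\|=c\sqrt{\Delta/n}$, and the bound is $c\Delta/n$.
- Take a cut containing at least half the edges of $G$, with $d=\Delta$. Then $\|\Theta\|_1\le c\sqrt{\Delta/n}$ and $\sum d_i^2\ge p\bar\Delta^2/16$. The bound is $c\bar\Delta^2/(n\Delta)$.
- Take the complete bipartite graph between adjacent intervals of length $d=\max\{1,\lfloor n^{1/(2\alpha+1)}/2\rfloor\}$. All edges are shorter than $2d$ and $\|\Theta\|_1\le cd^{-\alpha}$, so $\Theta\in\mathcal F_\alpha$. The bound is $cd/n$.

#### 3.3.2 Lower bound by Fano's method

Take the zero matrix, together with the matrices having a single edge of weight $b=c\sqrt{(\log p)/n}$. The edge ranges over $G$ in part 1, and over consecutive pairs in part 2. There are at least $p/2$ such edges.

These matrices are $b$-separated in spectral norm. Each model has divergence at most $b^2$ from the uniform law. Fano's inequality, or a two-point test when $p$ is bounded, gives risk at least $c(\log p)/n$. Combining this with Section 3.3.1 proves Theorem 3. ∎

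## 4 Discussion

The spectral rate of [10] holds for the interaction matrices of bounded pairwise exponential families. It requires neither concentration of the data nor knowledge of the node distributions. When the graph is known, the band can be replaced by any graph, and the error behaves like independent noise on its edges.

Several questions remain. We have not treated unbounded variables or vector-valued sufficient statistics. We do not know whether the factor $\log^2p$ in the sample size condition of Theorem 1 can be removed. The estimator of Theorem 2 uses $\alpha$ and $M$, and we do not know whether its rate can be attained in polynomial time at low temperature.

## A Proof of auxiliary lemmas

### A.1 Proof of Lemma 1

For an Ising model with any field and interaction matrix $0\preceq K\prec I$, the modified log-Sobolev inequality of [1] states that

$$\operatorname{Ent}(h)\le\frac C{1-\|K\|}\sum_i\mathbb E\operatorname{Cov}(h,\log h\mid\sigma_{-i}),\qquad h>0.$$

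Adding $I/4$ to the interaction matrix leaves the law unchanged, so the inequality applies with $\|K\|\le1/2$. For $h=e^{\lambda f}$, the $i$th covariance is at most $\lambda^2(f(\sigma^i)-f(\sigma))^2\,\mathbb E[h\mid\sigma_{-i}]$. Thus $\operatorname{Ent}(e^{\lambda f})\le C\lambda^2v\,\mathbb Ee^{\lambda f}$, and Herbst's argument proves (a).

For (b), Jensen's inequality gives $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\mathbb Ee^{\lambda(f(x)-f(x'))}$. Condition as in (2). The signs follow a zero-field Ising model with interaction norm at most $1/4$. The difference $f(x)-f(x')$ is odd in the signs, hence centered, and flipping sign $i$ changes it by at most $2c_i$. Apply (a). ∎

### A.2 Proof of Lemma 2

Write $\mathbb E[x_j\mid x_{-j}]=\psi_j(\Theta_j\cdot x)$ and $r_j=x_j-\psi_j(\Theta_j\cdot x)$. The derivatives $\psi_j'$ and $\psi_j''$ are central moments of a law on $[-1,1]$, so they are bounded. Comparing the conditional law with $\mu_j$ gives

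$$\operatorname{Var}(x_j\mid x_{-j})\ge M^{-1}e^{-2|\Theta_j\cdot x|}.\tag{11}$$

Since $\mathbb E|\Theta_j\cdot x|\le C$, it follows that $\mathbb Er_j^2\ge c$.

The residual $r_i$ is orthogonal to every function of $x_{-i}$. So for $i\ne j$,

$$\mathbb Er_ir_j=-\mathbb E\,r_i\big[\psi_j(\Theta_j\cdot x)-\psi_j(\Theta_j\cdot x-\Theta_{ij}x_i)\big]=-\Theta_{ij}\,\mathbb E[r_ix_i\psi_j'(\Theta_j\cdot x)]+O(\Theta_{ij}^2).$$

The leading terms form an average of matrices obtained by multiplying $\Theta$ on both sides by bounded diagonal matrices. The remainders have row and column sums at most $CM^2$. Hence $\|\mathbb Err^\top\|\le C$. For any $d$,

$$c\|d\|^2\le\sum_jd_j^2\,\mathbb Er_j^2=\operatorname{Cov}(d\cdot x,d\cdot r)\le C\|d\|\operatorname{Var}(d\cdot x)^{1/2}.$$

This proves $\Sigma\succeq cI$.

By (11), the expectation in the lemma is at least $c\,\mathbb E[e^{-2X}(d\cdot y)^2]$, where $X=|\Theta_j\cdot x|+|a\cdot y|$. Under (C1), $X\le M$, and we are done. Under (C2), $\mathbb EX\le C$ and $\mathbb E(d\cdot y)^4\le C\|d\|^4$. Therefore $\mathbb E[(d\cdot y)^2\mathbf 1\{X>t\}]\le Ct^{-1/2}\|d\|^2$. For a large constant $t$ this is at most $d^\top\Sigma d/2$, and the claim follows. ∎

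### A.3 Proof of Lemma 4

*The pilot.* Under (C1), the event $\mathcal V$ is empty. Under (C2), (2) shows that $J_j$ minimizes the population pilot loss. Its Hessian is $\mathbb E[y_j^2\operatorname{sech}^2(y_j\,a\cdot y)\,y_{\mathcal N_j}y_{\mathcal N_j}^\top]$, which is at least $cI$ on the ball by Lemma 2.

Increments of the loss are bounded by $2|(a-a')\cdot y|$, so the empirical process has subgaussian increments. By Dudley's tail bound [20, Section 8.1], its supremum is at most $C\sqrt{(\Delta+\log N)/n}$ for all $j$, with probability at least $1-N^{-100}$. Strong convexity gives the same bound on $\|\hat a_j-J_j\|^2$. Since $J$ is feasible in the definition of $A$,

$$\max_j\|A_j-J_j\|^2\le C\sqrt{\frac{\Delta+\log N}n}\le\frac{c'}{\min(\Delta,\log N)}.$$

The sample size condition makes $c'$ as small as we wish. Use Cauchy–Schwarz if $\Delta\le\log N$, and the subgaussian tail otherwise. In both cases, $\mathcal V$ has probability at most $N^{-199}$ given such a pilot. Markov's inequality gives (2) outside an event of probability $2N^{-99}$.

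*Gram matrices.* Fix $j$ and a batch, and condition on the pilot. Let $\Sigma_j$ be the block of $\Sigma$ on $\mathcal N_j$. Abbreviate $w_t=w_{tj}$, and put

$$e_t=\mathbf 1\{j\in T_t\}(y_t)_{\mathcal N_j}-w_t,\qquad\omega_t=y_{tj}^2e^{-2|A_j\cdot y_t|}.$$

Take $\delta\le1/2$. Jensen's inequality over the mask and Lemma 2 give $\mathbb E\,\omega_tw_tw_t^\top\succeq c\delta\Sigma_j$. Since $\operatorname{diag}\Sigma_j\preceq C\Sigma_j$, we also have $\mathbb Ew_tw_t^\top\preceq C\Sigma_j$ and

$$\mathbb Ee_te_t^\top=\delta^3\Sigma_j+\delta^2(1-\delta)\operatorname{diag}\Sigma_j\preceq C\delta^2\Sigma_j.$$

These constants do not depend on $\delta$. We claim that, with constants again free of $\delta$,

$$\frac1m\sum_t\mathbb E'[\omega_t]w_tw_t^\top\succeq c\delta\Sigma_j,\qquad\frac1m\sum_tw_tw_t^\top\preceq C\Sigma_j,\qquad\frac1m\sum_t\mathbb E'e_te_t^\top\preceq C\delta^2\Sigma_j.\tag{12}$$

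Each sum has independent positive semidefinite terms. After conjugation by $\Sigma_j^{-1/2}$, these terms have norm at most $C\Delta$. By the matrix Chernoff inequality [19], (12) fails with probability at most $3\Delta e^{-c\delta^2m/\Delta}$. The same inequality gives $\Sigma_j/2\preceq H_j\preceq2\Sigma_j$ with a failure probability of the same form. A union bound over $j$ and the batches, together with the pilot event, defines $\mathcal E$ and proves (1).

*Contraction.* Let two candidate columns differ by $d$. Their responses differ by $-q_t\,(d\cdot y_t)$, where $q_t$ is an average of $-\partial_u\zeta_{tj}$ over an interval. We have $0\le q_t\le C$. Averaging over $U_{tj}$ replaces $-\partial_u\zeta_{tj}$ by

$$\frac\kappa2\,\frac{y_{tj}^2e^{-y_{tj}\chi(u)}}{1+e^{2y_{tj}a}}\,\chi'(u)+1-\chi'(u)\ \ge\ c\,\omega_t.$$

Hence $\mathbb E'q_t\ge c\,\mathbb E'\omega_t$. After the step, the difference is

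$$d^+=d-\frac\gamma mH_j^{-1}\sum_tq_tw_t\,(w_t+e_t)\cdot d.$$

For the cross term in its squared norm, use $X(X+Y)\ge(X^2-Y^2)/2$ with $X=w_t\cdot d$ and $Y=e_t\cdot d$. By (1), the quadratic term is at most $C\gamma^2m^{-1}\sum_t((w_t+e_t)\cdot d)^2$. So (12) yields

$$\mathbb E'[d^{+\top}H_jd^+]\le d^\top H_jd-(c\gamma\delta-C\gamma\delta^2-C\gamma^2)\,d^\top\Sigma_jd.$$

Choose $\delta$ small, then $\gamma$ small, and sum over $j\in P$. This proves (3). ∎

### A.4 Proof of Lemma 5

The increment of $\mathcal T_l$ is a linear function of $\zeta=(\zeta_{tj})_{t\in I_l,\,j\in P\cap T_t}$, with norm at most $C/\sqrt m$. It therefore suffices to show that $f(\zeta)-\mathbb E'f(\zeta)$ is $C$-subgaussian for every 1-Lipschitz $f$ on Euclidean space. All expectations below are conditional on $\mathcal G$.

Let $\sigma$ collect the unrevealed signs in the batch. They have the same index set as $\zeta$. Given $\sigma$, write each $U_{tj}$ as the normal distribution function evaluated at a standard normal variable. Then $\zeta$ is a $C$-Lipschitz function of a standard Gaussian vector. So $f(\zeta)-\bar f(\sigma)$ is conditionally $C$-subgaussian, where $\bar f(\sigma)=\mathbb E[f(\zeta)\mid\sigma]$. In particular, its conditional variance is at most $C$. By Lemma 1(a), it remains to prove

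$$\sum_i(\bar f(\sigma^i)-\bar f(\sigma))^2\le C.\tag{13}$$

Fix $\sigma$. Let $X$ and $Y$ be the matrices with columns

$$X_i=s(\sigma^i)-s(\sigma),\qquad Y_i=\rho(\sigma^i)-\rho(\sigma).$$

They are block diagonal in $t$ and have bounded diagonal entries. Put $E=(J-A)_{\cdot P}+D$, so that $\|E\|\le4M+1$. As functions of $(a,u)$, both $s_{tj}$ and $\rho_{tj}$ have bounded, Lipschitz gradients. So within block $t$, for vertices $i\ne j$,

$$X_{ji}=-2y_{ti}\big(A_{ij}\,\partial_as_{tj}+E_{ij}\,\partial_us_{tj}\big)+O(A_{ij}^2+E_{ij}^2).$$

The leading terms are submatrices of $A^\top$ and $E^\top$ multiplied by bounded diagonal matrices. The remainders have bounded row and column sums. Hence $\|X\|\le C$, and in the same way $\|Y\|\le C$.

Write $\zeta=V+V'$, where $V=Q(U,s)$ and $V'=\rho+g$. Let $\mathcal L_i$ be the likelihood ratio of $(V,V')$ under $\sigma^i$ against $\sigma$. With $r$ running over the coordinates of $\zeta$,

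$$\mathcal L_i=\prod_r\Big(1+X_{ri}\frac{\operatorname{sgn}V_r}{1+s_r\operatorname{sgn}V_r}\Big)\exp\Big(Y_i\cdot(V'-\rho)-\tfrac12\|Y_i\|^2\Big).$$

Each fraction has mean zero and variance $1/(1-s_r^2)\le4/3$. The covariance matrix $K$ of the $\mathcal L_i$ therefore has entries

$$K_{ii'}=e^{Y_i\cdot Y_{i'}}\prod_r\Big(1+\frac{X_{ri}X_{ri'}}{1-s_r^2}\Big)-1.$$

Let $\Xi=\frac43X^\top X+Y^\top Y$, and let $\Xi^{\circ q}$ be its entrywise $q$th power. Viewed as a matrix in $(i,i')$, each factor of the product is positive semidefinite. It is dominated, in the semidefinite order, by the matrix $(e^{4X_{ri}X_{ri'}/3})$. The Schur product theorem gives

$$0\preceq K\preceq\sum_{q\ge1}\Xi^{\circ q}/q!.$$

Since $\|\Xi^{\circ q}\|\le\|\Xi\|^q$, we obtain $\|K\|\le e^{\|\Xi\|}-1\le C$.

Finally, $\bar f(\sigma^i)-\bar f(\sigma)=\operatorname{Cov}(f(\zeta),\mathcal L_i\mid\sigma)$. By Cauchy–Schwarz, the sum of the squares of these covariances is at most $\|K\|\operatorname{Var}(f(\zeta)\mid\sigma)\le C$. This is (13). ∎

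### A.5 Proof of Lemma 6

To make the constants independent of $p$ and $j$, let the sites range over $\mathbb Z$ and translate $j$ to the origin. The identity $2\mathsf T_a\mathsf T_b=\mathsf T_{a+b}+\mathsf T_{|a-b|}$ shows that $\|\cdot\|_{(j)}$ is submultiplicative. With complex coefficients, it defines a commutative Banach algebra of functions on the infinite cube. Summing $e^{-2|\nu|_j}$ over $\nu$ gives

$$\#\{\nu:|\nu|_j\le r\}\le e^{2r}\prod_{i\in\mathbb Z}\big(1-(e+|i|)^{-2}\big)^{-2}\le Ce^{2r}.\tag{14}$$

We need a uniform version of Wiener's lemma. If a character of the algebra maps a coordinate to $\lambda\in\mathbb C$, then $|\mathsf T_a(\lambda)|$ grows at most polynomially in $a$. This forces $\lambda\in[-1,1]$. Polynomials are dense, so every character is evaluation at a point of the cube. By Gelfand's theorem, every element without zeros is invertible.

Let $\|\cdot\|_{(j)}^+$ be the same norm with exponent 5 in place of 4. By (14), the set $\{h:\|h\|_{(j)}^+\le C,\ h\ge c\}$ is compact for $\|\cdot\|_{(j)}$. Inversion is continuous, so $\|1/h\|_{(j)}$ is bounded on this set.

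The decay condition implies that $\Theta_j\cdot x$, $\Theta_j\cdot x'$, $B_j\cdot y$ and $\xi=(B_j-J_j)\cdot y$ have bounded $\|\cdot\|_{(j)}^+$ norm. The exponential series then bounds the norm of $\Psi_j(B)$.

For integration variables $b,b'$, put $\bar b=(b+b')/2$ and $\beta=(b-b')/2$. Define

$$\mathcal Z=\iint e^{b\,\Theta_j\cdot x+b'\Theta_j\cdot x'}\,\mu_j(db)\mu_j(db'),$$

$$h=\iint e^{\bar b\,\Theta_j\cdot(x+x')}\,\frac{\beta\sinh(\beta\xi)}\xi\,\mu_j(db)\mu_j(db').$$

The first exponent equals $\bar b\,\Theta_j\cdot(x+x')+\beta\,J_j\cdot y$. Symmetrizing in $b$ and $b'$ therefore gives

$$\mathbb E_j\Psi_j(B)=-\xi h/\mathcal Z.$$

Power series bound the $\|\cdot\|_{(j)}^+$ norms of $\mathcal Z$ and $h$. Moreover, $h\ge e^{-2M}/(2M)$ on the whole cube. Neither function involves $z_j$. So $\phi_j=\mathcal Z/h$ has the required properties. ∎

### A.6 Proof of Lemma 7

An admissible support has at most $C\ell$ elements. Since

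$$\prod_i\big(1+(e+\operatorname{dist}(i,W)/k)^{-2}\big)\le e^{Ck},$$

each window has at most $e^{C\ell}$ admissible supports.

Fix a constant integer $q$ with $Mq^{-\alpha}\le1/8$. Let $P$ be a subset of one residue class modulo $q$. Given $z_{P^c}$, the variables $(x_P,x_P')$ follow a model of the form (1) with interaction norm at most $1/8$. So Lemma 1(b) applies to them. Decompose

$$a\cdot y=m_a+g_a,\qquad m_a=\mathbb E[a\cdot y\mid z_{P^c}].$$

The term $g_a$ depends linearly on $a_P$ and is conditionally $C\|a_P\|^2$-subgaussian. For a fixed support, the vector of sample values of $m_a$ ranges over a subspace of dimension at most $C\ell$. This subspace is determined by the conditioning. All suprema below are of bilinear or quadratic forms on spaces of dimension at most $C\ell$, so nets of size $e^{C\ell}$ suffice.

*First inequality.* Let $P$ be a whole residue class. Given $z_{P^c}$, the vectors $x_P$ and $x_P'$ are independent. Each satisfies (C1), with base measures of variance at least $e^{-2M}/M$. Lemma 2 gives $\mathbb Eg_a^2\ge c\|a_P\|^2$.

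The conditional subgaussian bound, Bernstein's inequality and a union bound give, with probability at least $1-e^{-\ell}/2$,

$$|\mathbb E_nm_ag_a|\le C\tau\|m_a\|_n\|a_P\|,\qquad\|g_a\|_n^2\ge(c-C\tau)\|a_P\|^2,$$

for all windows, classes and admissible $a$. Expanding the square gives $\|a\cdot y\|_n^2\ge(c-C\tau)\|a_P\|^2$. Averaging over the $q$ classes proves the first inequality.

*Second inequality for single polynomials.* Fix an integer $r\ge1$, and suppose that $f_j=\mathsf T_{\nu_j}$ with $|\nu_j|_j\le r$ for each $j\in W$. By (14), there are at most $e^{Crk}$ such assignments.

Join each $j\in W$ to the other sites of $W$ on which $f_j$ depends. There are at most $r$ of these, so every subgraph has average degree at most $2r$. The graph can therefore be colored with $2r+1$ colors. Refining by residues modulo $q$ partitions $W$ into at most $Cr$ sets $P$. For $j\in P$, the function $f_j$ involves no other site of $P$.

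Fix such a $P$. Put $\varepsilon_j=f_j-\mathbb E_jf_j$ and $\varepsilon=\sum_{j\in P}v_j\varepsilon_j$. Since $|f_j|\le1$, changing $x_i$ or $x_i'$ for $i\in P$ changes $\varepsilon$ by at most

$$2|v_i|+C\sum_j|\Theta_{ij}||v_j|.$$

The squares of these bounds sum to at most $C$. So, given $z_{P^c}$, the variable $\varepsilon$ is centered and $C$-subgaussian. Now write

$$\sum_{j\in P}v_j\varepsilon_j(a\cdot y-a_jy_j)=\varepsilon m_a+\Big(\varepsilon g_a-\sum_{j\in P}v_ja_j\varepsilon_jy_j\Big).$$

The left side has mean zero, because $a\cdot y-a_jy_j$ does not involve $z_j$. The term $\varepsilon m_a$ also has mean zero. Hence the bracket is centered, and its subexponential norm is at most $C\|a\|$.

For any prescribed constant $C'$, the following bounds hold with probability at least $1-e^{-C'r\ell}$, uniformly in $v$ and in $a$ with a fixed admissible support:

$$|\mathbb E_n\varepsilon m_a|\le C\sqrt r\,\tau\|m_a\|_n,\qquad|\mathbb E_n(\text{bracket})|\le Cr\tau\|a\|,\qquad\|g_a\|_n\le C\sqrt r\,\|a\|.$$

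The first is the conditional subgaussian bound, and the other two follow from Bernstein's inequality. For large $C'$, a union bound over $r$, windows, assignments, classes and supports has total failure probability at most $e^{-\ell}/2$.

We have $\|m_a\|_n\le\|a\cdot y\|_n+\|g_a\|_n$, and $\|a\|\le C\|a\cdot y\|_n$ by the first inequality. Summing over the sets $P$ bounds the expression in the lemma by $Cr^2\tau\|a\cdot y\|_n$.

*General functions.* Constant terms cancel in $f_j-\mathbb E_jf_j$. Let $f_{jr}$ be the part of $f_j$ with $r-1<|\nu|_j\le r$. Its coefficients have $\ell_1$ norm at most $r^{-4}$. So $(r^4f_{jr})_{j\in W}$ is a convex combination of assignments of signed polynomials, and the signs can be absorbed into $v$. Level $r$ therefore contributes at most $Cr^{-2}\tau\|a\cdot y\|_n$. Summing over $r$ completes the proof. ∎
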